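# Unbounded averaging times can make the hybrid method diverge for semigroups with Lipschitz pseudomonotone generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thuy, Wen, Yao and Hai studied a parallel hybrid method for pseudomonotone equilibrium problems and a nonexpansive semigroup, which enters through its integral means over times $s_n\to\infty$. We ask whether the semigroup may instead have a Lipschitz pseudomonotone generator. Averaging times and relaxation parameters are assumed bounded away from zero. In finite dimensions the method, with its iterates kept feasible, still converges. In every infinite-dimensional Hilbert space, and for every unbounded sequence of averaging times, we construct a generator for which the iterates do not converge even weakly. In contrast, for a semigroup on the whole space with no equilibrium constraints, bounded averaging times give strong convergence whenever a fixed point exists, without any weak continuity.

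## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given bifunctions $f_1,\dots,f_N:C\times C\to\mathbb R$ and a semigroup $\{T(t):t\ge0\}$ on $C$, consider the problem of finding $x^*\in C$ with

$$f_i(x^*,y)\ge0\quad\forall y\in C,\ i=1,\dots,N,\tag{1.1}$$
$$T(t)x^*=x^*\quad\forall t\ge0.\tag{1.2}$$

Thuy, Wen, Yao and Hai [17] treat (1.1) by parallel extragradient steps [13], and (1.2) by the means

$$T_nx=\frac1{s_n}\int_0^{s_n}T(t)x\,dt.\tag{1.3}$$

A hybrid projection step [8, 12] then gives strong convergence, provided that the semigroup is nonexpansive and $s_n\to\infty$.

The two halves of this system are treated differently. The bifunctions need only be pseudomonotone, whereas nonexpansiveness requires the generator of the semigroup to be monotone. It is natural to try to improve [17, Theorem 1] by allowing a Lipschitz pseudomonotone generator. The mappings $T(t)$ are then still quasi-nonexpansive, so all the cuts made by the method remain valid.

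The use of (1.3) with $s_n\to\infty$ in a hybrid method goes back to Nakajo and Takahashi [12] and rests on a lemma of Shimizu and Takahashi [16]. Later versions cover asymptotically nonexpansive semigroups [10], dispense with the integral [15], or treat several nonexpansive semigroups [6]. For general quasi-nonexpansive mappings, Bauschke and Combettes [1] proved convergence under a demiclosedness condition called coherence. For pseudomonotone operators, demiclosedness is usually obtained by assuming weak continuity; see [4] and its references. These results do not decide the question above.

We show that, with $s_n\to\infty$, the improvement is possible exactly in finite dimensions. For problem (1.2) alone on $C=H$, we also find the exact condition on the averaging times, among sequences bounded away from zero. In infinite dimensions the method converges for all Lipschitz pseudomonotone generators with a zero if and only if $\{s_n\}$ is *bounded*. Thus the customary hypothesis $s_n\to\infty$ is itself the cause of the failure.

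Our counterexample is a positive multiple of a skew-adjoint operator, a familiar type of pseudomonotone map [3, 4]. Moving slowly along a noncompact curve is an idea we take from the examples of Hundal [9] and of Bauschke and Tung [2], which concern iterations without a hybrid step. The new point is to steer the hybrid iteration along such a curve by changing only the speed on the orbits of a unitary group.

Section 2 contains the tools. Section 3 describes the algorithm and states the criterion, which is proved in Section 4. Section 5 gives consequences and examples.

## 2. PRELIMINARIES

We write $P_C$ for the metric projection, $N_C$ for the normal cone and $B(x,R)$ for a closed ball. As in [17], every bifunction $f$ satisfies the following conditions for all $x,y,z\in C$:

- (C1) $f(x,y)\ge0$ implies $f(y,x)\le0$;
- (C2) $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$, with fixed $c_1,c_2>0$;
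- (C3) $f$ is weakly continuous on $C\times C$;
- (C4) $f(x,\cdot)$ is convex and subdifferentiable, and $f(x,x)=0$.

Its solution set $\mathrm{Sol}(C,f)$ is then closed and convex [17, Lemma 3].

An operator $A:C\to H$ is *pseudomonotone* if, for all $x,y\in C$,
$$\langle Ay,x-y\rangle\ge0\ \Longrightarrow\ \langle Ax,x-y\rangle\ge0 .$$

**Lemma 1** ([7]). *If $A:C\to H$ is continuous and pseudomonotone, then*
$$F=\{p\in C:\langle Ap,y-p\rangle\ge0\ \ \forall y\in C\}$$
*is closed and convex. It is nonempty if $C$ is bounded.*

Let $A$ be $L$-Lipschitz. For each $x\in C$, the problem
$$x'(t)\in-Ax(t)-N_C(x(t)),\qquad x(0)=x,$$
has a unique locally Lipschitz solution $x(t)=T(t)x$, and $T(t)$ is $e^{Lt}$-Lipschitz [5, Chapter III]. We call $A$ the *generator* of this semigroup. The set of common fixed points is $F$. If $C=H$, the equation is $x'=-Ax$ and $F=A^{-1}(0)$.

**Lemma 2.** *Let $A$ be Lipschitz and pseudomonotone, let $x(t)=T(t)x$, and let $y\in C$. For almost every $t$,*
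$$\|x'(t)\|\le\|Ax(t)\|,\qquad \frac12\frac d{dt}\|x(t)-y\|^2\le\langle Ax(t),y-x(t)\rangle.\tag{2.1}$$
*Hence $\|x(t)-y\|$ is nonincreasing on every interval on which $\langle Ay,x(t)-y\rangle\ge0$. For $y\in F$ it is nonincreasing on $[0,\infty)$.*

*Proof.* At almost every $t>0$ we have $x'(t)=-Ax(t)-\zeta$ with $\zeta\in N_C(x(t))$. The function $\langle\zeta,x(\cdot)\rangle$ has a maximum at $t$, so $\langle\zeta,x'(t)\rangle=0$. This gives the first inequality, and $\langle\zeta,y-x(t)\rangle\le0$ gives the second. The rest follows from pseudomonotonicity. ∎

Put $\chi_t(\xi)=e^{-it\xi}$. A compact set $K\subset\mathbb R$ is a *Kronecker set* if every continuous function of modulus one on $K$ is a uniform limit of functions $\chi_t$, $t\in\mathbb R$.

**Lemma 3** ([14, Section 5.2]). *The real line contains a Kronecker set homeomorphic to the Cantor set.*

Nonzero multiples and relatively clopen subsets of Kronecker sets are Kronecker sets. We may therefore fix such a Cantor set $K\subset[1,2]$. Let $\mathcal C(K)$ be the space of continuous complex functions on $K$, with norm $\|\cdot\|_\infty$. By a *density* we mean a strictly positive Lipschitz function $\omega$ on some interval $[0,\tau]$ with integral one. We put $\widehat\omega=\int_0^\tau\omega(t)\chi_t\,dt$.

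**Lemma 4.** *The functions $\widehat\omega$ are dense in the closed unit ball of $\mathcal C(K)$.*

*Proof.* Choose $t_k$ with $\chi_{t_k}\to-1$ uniformly. No $\chi_t$ equals $-1$ on an uncountable set, so $|t_k|\to\infty$. Since $\chi_{2|t_k|}\to1$, positive values of $t$ suffice in the definition of a Kronecker set.

Locally constant functions are dense in the unit ball, and each of them is the average of two locally constant functions of modulus one. Hence the functions $(\chi_t+\chi_{t'})/2$ with $t,t'>0$ are dense. To approximate one of these, take a density with almost half of its mass close to each of $t$ and $t'$. ∎

## 3. MAIN RESULTS

From now on, $\{T(t)\}$ has a Lipschitz pseudomonotone generator $A:C\to H$, and
$$\Omega=F\cap\bigcap_{i=1}^N\mathrm{Sol}(C,f_i)\ne\emptyset .$$
The parameters satisfy $0<\lambda<\min\{1/(2c_1),1/(2c_2)\}$ and
$$\mu_n\in[a,1]\ \text{ for some }a\in(0,1),\qquad s_*:=\inf_ns_n>0.\tag{3.1}$$

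**Algorithm 1** ([17]). Take $x_0\in C$. For $n=0,1,\dots$, do the following.

*Step 1.* For $i=1,\dots,N$, compute
$$y_n^i=\operatorname*{argmin}_{y\in C}\{\lambda f_i(x_n,y)+\tfrac12\|y-x_n\|^2\},\qquad z_n^i=\operatorname*{argmin}_{y\in C}\{\lambda f_i(y_n^i,y)+\tfrac12\|y-x_n\|^2\}.$$
Let $z_n$ be a point $z_n^i$ farthest from $x_n$.

*Step 2.* With $T_n$ given by (1.3), put
$$u_n=(1-\mu_n)x_n+\mu_nT_nz_n,\qquad x_{n+1}=P_{C\cap H_n\cap W_n}x_0,$$
where
$$H_n=\{y\in H:\|u_n-y\|\le\|x_n-y\|\},\qquad W_n=\{y\in H:\langle x_0-x_n,x_n-y\rangle\ge0\}.$$

In [17] the projection is onto $H_n\cap W_n$. We include $C$ so that $f_i(x_n,\cdot)$ is always defined. This makes no difference to our counterexample, in which $C=H$.

For $C=H$ and $f_i\equiv0$, the algorithm is the iteration of [12] and [17, Corollary 2]:
$$u_n=(1-\mu_n)x_n+\mu_nT_nx_n,\qquad x_{n+1}=P_{H_n\cap W_n}x_0.\tag{3.2}$$

**Theorem 1.** *Let $\{\mu_n\}$ and $\{s_n\}$ satisfy (3.1). The following statements are equivalent.*

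(i) *For every Lipschitz pseudomonotone $A:H\to H$ with a zero and every $x_0\in H$, the sequence (3.2) converges strongly to $P_Fx_0$.*

(ii) *For all such $A$ and $x_0$, the sequence (3.2) converges weakly to some point.*

(iii) *$\dim H<\infty$ or $\sup_ns_n<\infty$.*

## 4. CONVERGENCE AND DIVERGENCE RESULTS

We begin with the extragradient estimate, which does not involve the semigroup.

**Lemma 5** ([13]; [17, Lemma 5]). *For $p\in\mathrm{Sol}(C,f_i)$,*
$$\|z_n^i-p\|^2\le\|x_n-p\|^2-(1-2\lambda c_1)\|y_n^i-x_n\|^2-(1-2\lambda c_2)\|y_n^i-z_n^i\|^2 .$$

Put $p^*=P_\Omega x_0$ and $d=\|p^*-x_0\|$. Apart from (4.2), the next lemma follows Steps 1 and 2 of the proof in [17].

**Lemma 6.** *Algorithm 1 is well defined, and $\Omega\subset H_n\cap W_n$. The numbers $\|x_n-x_0\|$ are nondecreasing and have a limit $r\le d$. If $r=d$, then $x_n\to p^*$. Moreover,*
$$\sum_n\|x_{n+1}-x_n\|^2<\infty,\qquad\|y_n^i-x_n\|\to0,\tag{4.1}$$
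$$\frac1{s_n}\int_0^{s_n}\|T(t)z_n-x_n\|^2dt\to0.\tag{4.2}$$

*Proof.* For $p\in\Omega$, Lemmas 2 and 5 give $\|T_nz_n-p\|\le\|z_n-p\|\le\|x_n-p\|$. Hence $\Omega\subset H_n$. The characterization of the projection gives $\Omega\subset W_n$ by induction. By the definition of $W_n$,
$$\|y-x_n\|^2\le\|y-x_0\|^2-\|x_n-x_0\|^2\qquad\forall y\in W_n.\tag{4.3}$$
The choices $y=x_{n+1}$ and $y=p^*$ prove the assertions about $r$ and the first part of (4.1).

Since $x_{n+1}\in H_n$,
$$a\|T_nz_n-x_n\|\le\|u_n-x_n\|\le2\|x_{n+1}-x_n\|\to0 .$$
Thus $\|x_n-p^*\|^2-\|T_nz_n-p^*\|^2\to0$, and Lemma 5 gives $\|z_n-x_n\|\to0$. By the choice of $z_n$, we have $\|z_n^i-x_n\|\to0$ for all $i$. A second use of Lemma 5 completes (4.1). Finally,
$$\begin{aligned}\frac1{s_n}\int_0^{s_n}\|T(t)z_n-T_nz_n\|^2dt&=\frac1{s_n}\int_0^{s_n}\|T(t)z_n-p^*\|^2dt-\|T_nz_n-p^*\|^2\\&\le\|x_n-p^*\|^2-\|T_nz_n-p^*\|^2,\end{aligned}\tag{4.4}$$
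which implies (4.2). ∎

By Lemma 2, the curves $t\mapsto T(t)z_n$ lie in one bounded set and have a common Lipschitz constant. On intervals whose lengths lie between two positive constants, mean square convergence of $T(t)z_n-x_n$ to zero therefore implies uniform convergence.

**Theorem 2.** *Under the assumptions of Section 3, suppose that $x\mapsto\langle Ax,y-x\rangle$ is weakly sequentially upper semicontinuous on $C$ for each $y\in C$. Then Algorithm 1 converges strongly to $P_\Omega x_0$. In particular, this holds if $\dim H<\infty$.*

*Proof.* Let $q\in C$ be a weak cluster point of $\{x_n\}$. Optimality of $y_n^i$ gives
$$\lambda\big(f_i(x_n,y)-f_i(x_n,y_n^i)\big)\ge\langle x_n-y_n^i,y-y_n^i\rangle\qquad\forall y\in C.$$
By (4.1), (C3) and (C4), $q\in\mathrm{Sol}(C,f_i)$.

At least half of $[0,s_n]$ is covered by nonoverlapping subintervals of length $s_*$. On one of them, say $I_n$, the mean of $\|T(t)z_n-x_n\|^2$ is at most twice the quantity in (4.2). Hence $\max_{t\in I_n}\|T(t)z_n-x_n\|\to0$. Integrating the second inequality in (2.1) over $I_n$, we obtain
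$$\liminf_n\langle Ax_n,y-x_n\rangle\ge0\qquad\forall y\in C.$$
Upper semicontinuity gives $q\in F$. Thus $d\le\|q-x_0\|\le r$, and Lemma 6 applies. ∎

For the iteration (3.2) with bounded averaging times, the semicontinuity assumption can be dropped.

**Theorem 3.** *Let $A:H\to H$ be Lipschitz and pseudomonotone, with a zero. If (3.1) holds and $\sup_ns_n<\infty$, then the sequence (3.2) converges strongly to $P_Fx_0$.*

*Proof.* By Lemma 6 it suffices to exclude $r<d$. Assume that $r<d$, so that no $x_n$ belongs to $F$. Since $\{s_n\}$ is bounded, (4.2) gives
$$\max_{0\le t\le s_n}\|T(t)x_n-x_n\|\to0.\tag{4.5}$$

**Step 1.** *For each $R\in(r,d)$ there are $y_R$ and $\rho>0$ such that $\|y_R-x_0\|=R$ and $B(y_R,\rho)\subset H_n$ for all large $n$.*

By Lemma 1, the variational inequality for $A$ on $B(x_0,R)$ has a solution $y_R$. Since $R<d$, we have $Ay_R\ne0$. Hence $\|y_R-x_0\|=R$ and $Ay_R=c(x_0-y_R)$ with $c>0$. Fix $R'\in(r,R)$. Then
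$$\langle Ay_R,x-y_R\rangle\ge cR(R-R')>0\qquad\forall x\in B(x_0,R').$$
By continuity, there is $\rho>0$ such that $\langle Ay,x-y\rangle\ge0$ for all $y\in B(y_R,\rho)$ and $x\in B(x_0,R')$.

By (4.5), for large $n$ the curve $T(t)x_n$, $0\le t\le s_n$, lies in $B(x_0,R')$. For $y\in B(y_R,\rho)$, Lemma 2 then gives $\|T(t)x_n-y\|\le\|x_n-y\|$ on $[0,s_n]$. Therefore $y\in H_n$.

**Step 2.** *Put $v_n=x_0-x_n$ and $E_n(y)=\langle v_n,x_n-y\rangle$. There are $\alpha_n\ge0$, $\beta_n>0$ and unit vectors $\nu_n$ such that*
$$v_{n+1}=\alpha_nv_n+\beta_n\nu_n,\qquad E_{n+1}(y)=\alpha_nE_n(y)+\beta_n\operatorname{dist}(y,\partial H_n)\quad\forall y\in H_n.\tag{4.6}$$
*Moreover, $p^*$ is an interior point of $H_n$.*

Since $x_n\notin F$, the left side of (4.4) is positive. Thus $\|u_n-p^*\|<\|x_n-p^*\|$. It follows that $H_n$ is a half-space which excludes $x_n$ and contains $p^*$ in its interior. Let $\nu_n$ be its outer unit normal.

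The optimality conditions for the projection give the first identity in (4.6), with $\alpha_n,\beta_n\ge0$ and $\alpha_n\langle v_n,x_{n+1}-x_n\rangle=0$. If $\beta_n=0$, then $x_{n+1}=P_{W_n}x_0=x_n$, which is impossible. So $\beta_n>0$ and $x_{n+1}\in\partial H_n$. Taking the inner product of the first identity with $x_{n+1}-y$ gives the second.

**Step 3.** *The sequence $\{x_n\}$ converges strongly.*

Suppose first that, for every $R\in(r,d)$, we have $y_R\in W_n$ for all large $n$. By (4.3),
$$\limsup_{m,n\to\infty}\|x_m-x_n\|\le2\sqrt{R^2-r^2}.$$
Letting $R\downarrow r$ shows that $\{x_n\}$ is a Cauchy sequence.

Otherwise, there is an $R$ with $E_n(y_R)<0$ for infinitely many $n$. Choose $n_0$ such that $B(y_R,\rho)\subset H_n$ for $n\ge n_0$. By (4.6), we must have $E_n(y_R)<0$ and $\alpha_n>0$ for all $n\ge n_0$. Put $\Pi_n=\prod_{k=n_0}^{n-1}\alpha_k$. Dividing (4.6) by $\Pi_{n+1}$ and summing gives
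$$\rho\sum_{n\ge n_0}\frac{\beta_n}{\Pi_{n+1}}\le-E_{n_0}(y_R).$$
Consequently,
$$\frac{v_n}{\Pi_n}=v_{n_0}+\sum_{k=n_0}^{n-1}\frac{\beta_k}{\Pi_{k+1}}\nu_k$$
converges strongly to some $V$. By Step 2, the numbers $E_n(p^*)/\Pi_n=\langle v_n/\Pi_n,x_n-p^*\rangle$ are nonnegative and strictly increasing. As $\{x_n\}$ is bounded, $V\ne0$. Since $\|v_n\|\to r$, we conclude that $v_n\to rV/\|V\|$.

**Step 4.** *The limit belongs to $F$.*

Let $q=\lim x_n$. By (4.5), $T(t)q=q$ for $0\le t\le s_*$. Hence $q\in F$ and $r=\|q-x_0\|\ge d$, a contradiction. ∎

We now show that no unbounded sequence of averaging times is admissible in Theorem 3.

**Theorem 4.** *Let $\dim H=\infty$, $\|x_0\|=1$ and $\varepsilon\in(0,1)$. Suppose that (3.1) holds and $\sup_ns_n=\infty$. There are a bounded skew-adjoint operator $J$ and a Lipschitz function $g:H\to(0,\infty)$ such that $Ax=g(x)Jx$ has the following properties.*

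(a) *$A$ is pseudomonotone and $F=\{0\}$.*

(b) *$A$ is Lipschitz with constant $\Lambda/s_*$, where $\Lambda$ depends only on $a$, $\mu_0$ and $\varepsilon$.*

(c) *The sequence (3.2) satisfies $\|x_n-x_0\|\le\varepsilon$ for all $n$.*

(d) *This sequence has no strongly convergent subsequence, and its weak cluster points form a circle of positive radius.*

The idea is as follows. By adjusting the speed along the orbit of $x_n$, we can make $x_n-T_nx_n$ almost parallel to a prescribed vector, and so place $x_{n+1}$ near a prescribed target. Such a *long step* is compatible with a Lipschitz bound when $s_n$ is large. While waiting for a large $s_n$, we make *short steps*. These barely move the iterate, but they put successive orbits on different spheres, which lets us prescribe their speeds separately.

*Proof.* Dividing $A$ by $s_*$ has the same effect as dividing all the $s_n$ by $s_*$. We may therefore assume $s_*=1$.

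Identify $K$ with $\{-1,1\}^{\mathbb N}$ by a homeomorphism. Let $\sigma$ be the fair coin-tossing measure, and let $e_1,e_2,\dots$ be the coordinate functions. Regard the complex space $L^2(\sigma)$ as a real Hilbert space with $\langle x,y\rangle=\operatorname{Re}\int x\bar y\,d\sigma$. The functions $1,e_1,e_2,\dots$ are continuous and orthonormal.

Up to an isometry, $H=L^2(\sigma)\oplus H'$, where $H'$ is a complex Hilbert space and $x_0$ is the constant function $1$. Let $J$ be multiplication by $i\xi$ on $L^2(\sigma)$ and by $i$ on $H'$. Then $J$ is skew-adjoint and injective, and $\|J\|\le2$. Since $\langle Jx,x-y\rangle=\langle Jy,x-y\rangle$, assertion (a) holds for every positive $g$.

Put $b=a\varepsilon/2000$ and consider the open subset
$$Z=\{1-\alpha+i\beta:\ \alpha,\beta\text{ real and continuous},\ b/2<\alpha,\beta<15b\text{ on }K\}$$
of $\mathcal C(K)$. For $x\in Z\cup\{1\}$ and $w\in Z$, we have pointwise on $K$
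$$\frac12\le|x|\le1,\qquad\frac{b^2}2\le|1-w|^2\le450b^2,\qquad\operatorname{Re}\big(\bar x(1-w)\big)\ge\frac b2-450b^2\ge\frac b4.\tag{4.7}$$

Let $Q(x,D,\mu)$ be the projection of $1$ onto the intersection of
$$G(x,D,\mu)=\{y:\langle D,x-y\rangle\ge\tfrac\mu2\|D\|^2\}\quad\text{and}\quad W(x)=\{y:\langle1-x,x-y\rangle\ge0\}.$$
In this notation, (3.2) reads $x_{n+1}=Q(x_n,x_n-T_nx_n,\mu_n)$.

**Step 1.** *Any density can be realized by prescribing $g$ on an arc.*

Let $x\in Z\cup\{1\}$, let $s>0$, and let $\omega$ be a density on $[0,\tau]$. On the arc $\{\chi_tx:0\le t\le\tau\}$, define the speed
$$\gamma(\chi_tx)=\frac1{s\,\omega(t)}.\tag{4.8}$$
Since $\sigma$ has no atoms, $\|\chi_h-1\|/h$ is positive and continuous on $(0,\tau]$. It also has a positive limit at $0$. Together with $|x|\ge1/2$, this gives $\|\chi_tx-\chi_{t'}x\|\ge\ell|t-t'|$, where $\ell>0$ depends only on $\tau$. Thus $\gamma$ is well defined, and
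$$\max\gamma\le c(\omega)/s,\qquad\operatorname{Lip}\gamma\le c(\omega)/s,\tag{4.9}$$
where $c(\omega)\ge1$ is independent of $x$ and $s$.

Suppose that $g=\gamma$ on the arc. Then the solution of $y'=-g(y)Jy$ starting at $x$ reaches $\chi_tx$ at time $s\int_0^t\omega$. A change of variables gives
$$\frac1s\int_0^sT(h)x\,dh=\widehat\omega\,x.\tag{4.10}$$

**Step 2 (short steps).** *Let $x\in Z$, $\mu\in[a,1]$ and $0<\eta\le10^{-5}$. Let $\omega$ be the constant density on $[0,\eta]$. Then $x^+=Q(x,x-\widehat\omega x,\mu)$ belongs to $\mathcal C(K)$ and satisfies*
$$\|x^+-x\|_\infty\le M\eta,\qquad\|x^+\|\le\|x\|-\kappa\eta,\tag{4.11}$$
*where $M=2\cdot10^9$ and $\kappa=10^{-5}a$.*

Write $x=1-\alpha+i\beta$, $v=1-x$ and $D=x-\widehat\omega x$. Taylor's formula gives
$$\|D\|_\infty\le\eta,\qquad\|D-\tfrac\eta2Jx\|_\infty\le\eta^2 .$$
Also $\langle Jx,v\rangle=-\int\xi\beta\,d\sigma\le-b/2$, so $\langle D,v\rangle<0$.

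Let $y^\perp$ denote the component of $y$ orthogonal to $v$ in the real inner product. By (4.7),
$$\langle(Jx)^\perp,x\rangle=-\frac{\langle Jx,v\rangle\langle v,x\rangle}{\|v\|^2}\ge\frac1{3600}.$$
Hence
$$\|D^\perp\|\ge\langle D^\perp,x\rangle\ge\frac\eta{7200}-\eta^2\ge10^{-4}\eta .$$
Consequently $\theta=\mu\|D\|^2/(2\|D^\perp\|^2)$ lies in $[a/2,10^8/2]$.

The point $x-\theta D^\perp$ lies on the boundaries of both half-spaces, and
$$1-(x-\theta D^\perp)=\Big(1-\theta\frac{\langle D,v\rangle}{\|v\|^2}\Big)v+\theta D$$
is a nonnegative combination of their outer normals. Therefore $x^+=x-\theta D^\perp$.

Since $\|v\|_\infty\le30\|v\|$, we have $\|D^\perp\|_\infty\le31\eta$. This proves the first estimate in (4.11). The second follows from $\|x\|\le1$ and
$$\|x\|^2-\|x^+\|^2=\theta\big(2\langle D^\perp,x\rangle-\tfrac\mu2\|D\|^2\big)\ge\tfrac a2\,10^{-4}\eta .$$

**Step 3 (long steps).** *Let $w\in Z$ and $\mu\in[a,1]$. Suppose that $x=1$, or that $x\in Z$ and $\langle1-x,x-w\rangle>0$. There is $\varphi\in\mathcal C(K)$ with $\|\varphi\|_\infty\le1$ and*
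$$Q(x,x-\varphi x,\mu)=w.$$
*Near these data, the left side is a continuous $\mathcal C(K)$-valued function of $(x,\varphi,\mu)$. In the case $x=1$, only $\varphi$ and $\mu$ are varied.*

Put $v=1-x$, $v'=1-w$, and
$$c=\frac{2\langle v',v'-v\rangle}{\mu\|v'\|^2},\qquad D=cv',\qquad\varphi=1-\frac Dx .$$
We have $\langle v',v'-v\rangle=\|v'-v\|^2+\langle1-x,x-w\rangle>0$ and $\langle v',v\rangle\ge0$. Thus $0<c\le2/a$. By (4.7), pointwise on $K$,
$$c|v'|^2\le900b^2/a<b/2\le2\operatorname{Re}(\bar xv').$$
Hence $|x-D|\le|x|$, that is, $|\varphi|\le1$.

The choice of $c$ gives $G(x,D,\mu)=W(w)$. The projection of $1$ onto this half-space is $w$, and $w\in W(x)$. So $Q(x,D,\mu)=w$.

For nearby data, with $D=x-\varphi x$, the projection of $1$ onto $G(x,D,\mu)$ is
$$1-\Big(\frac{\langle D,1-x\rangle}{\|D\|^2}+\frac\mu2\Big)D .$$
This expression is continuous in the uniform norm. It remains in $W(x)$, either by the assumed strict inequality or because $W(1)=H$. It therefore equals $Q(x,D,\mu)$.

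**Step 4.** *Choice of the targets.*

For $t=k\pi/2+\theta$, with $k\ge0$ an integer and $0\le\theta<\pi/2$, put
$$\psi(t)=4+e_1\cos t+e_2\sin t+e_{k+3}\cos\theta+e_{k+4}\sin\theta .$$
Then $1<\psi(t)<7$ on $K$, $\int\psi(t)\,d\sigma=4$ and $\|\psi(t)\|^2=18$. The curve $\psi$ is continuous and has speed $\sqrt2$, so
$$\langle\psi(t),\psi(t')\rangle\ge18-|t-t'|^2 .$$
The last two terms of $\psi(t)$ form a unit vector that tends weakly to zero. Hence $\psi(t)$ has no strong cluster point as $t\to\infty$.

Let $w_0=1$. For $j\ge1$, define
$$t_j=\sum_{k=1}^j\frac1k,\qquad b_j=\Big(2-\frac1j\Big)b,\qquad w_j=1-(1-i)b_j\psi(t_j)\in Z .$$
For $j\ge1$ we have $\|w_j\|^2=1-8b_j+36b_j^2$, so $\|w_0\|>\|w_1\|>\cdots$. Also,
$$\langle1-w_j,w_j-w_{j+1}\rangle\ge2b_jb\Big(\frac{18}{j(j+1)}-\frac2{(j+1)^2}\Big)>0\qquad(j\ge1).$$

Let $\Delta_j>0$ be the distance from $\|w_j\|$ to the set of the other numbers $\|w_k\|$. Then $\sum_j\Delta_j\le1$. For $j\ge1$, choose an open ball $V_j\subset Z$ of $\mathcal C(K)$, with centre $w_j$ and radius less than $\Delta_j/3$, such that
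$$\langle1-x,x-w_{j+1}\rangle>0\qquad\forall x\in V_j .$$

**Step 5.** *Construction of the iterates.*

We choose densities $\omega_n$ and define
$$x_{n+1}=Q(x_n,x_n-\widehat\omega_nx_n,\mu_n).\tag{4.12}$$
The indices are divided into consecutive finite stages, and the iterates of stage $j\ge1$ will lie in $V_j$. Fix an infinite set $\mathcal N$ of indices along which $s_n\to\infty$ and $\mu_n\to\bar\mu\in[a,1]$.

Stage $0$ consists of the index $0$. By Step 3 and Lemma 4, choose $\omega_0$ so that $x_1\in V_1$. This choice depends only on $b$ and $\mu_0$.

Suppose that stage $j\ge1$ begins at the index $m$, with $x_m\in V_j$. Apply Step 3 to $x_m$, $w_{j+1}$ and $\bar\mu$, and then apply Lemma 4. We obtain a density $\omega$ and a number $\delta>0$ such that
$$x\in V_j\quad\text{and}\quad Q(x,x-\widehat\omega x,\mu)\in V_{j+1}$$
whenever $\|x-x_m\|_\infty\le\delta$, $\mu\in[a,1]$ and $|\mu-\bar\mu|\le\delta$. Put
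$$\eta=\min\{10^{-5},\ \delta/M,\ \Delta_j\}.$$
Next choose $n\in\mathcal N$ such that
$$n>m,\qquad|\mu_n-\bar\mu|\le\delta,\qquad c(\omega)/s_n\le\eta .$$

Stage $j$ consists of the indices $m,\dots,n$. For these indices put $\eta_k=2^{k-n}\eta$. For $m\le k<n$, let $\omega_k$ be the constant density on $[0,\eta_k]$. Since $M\sum_{k=m}^{n-1}\eta_k\le\delta$, induction with (4.11) shows that $x_m,\dots,x_n$ lie within uniform distance $\delta$ of $x_m$. Finally, put $\omega_n=\omega$. Then $x_{n+1}\in V_{j+1}$, and stage $j+1$ begins.

**Step 6.** *The prescribed speeds form a Lipschitz function on a closed set.*

Let $\Gamma_n$ be the arc of Step 1 for $(x_n,s_n,\omega_n)$, equipped with the speed (4.8). It lies on the sphere of radius $\|x_n\|$ about the origin. Put $\Gamma=\bigcup_n\Gamma_n$.

Consider a stage $j\ge1$, in the notation of Step 5. On each of its arcs $\Gamma_k$ we have
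$$0<\gamma\le\eta_k\le\Delta_j,\qquad\operatorname{Lip}\gamma\le1.\tag{4.13}$$
Indeed, $\gamma=\eta_k/s_k$ for a short step, and (4.9) applies to the long step. If $k<l$ belong to this stage, $y\in\Gamma_k$ and $y'\in\Gamma_l$, then (4.11) and (4.13) give
$$\|y-y'\|\ge\|x_k\|-\|x_l\|\ge\kappa\eta_{l-1}=\kappa\eta_l/2,\qquad|\gamma(y)-\gamma(y')|\le\eta_l .$$

If $y$ and $y'$ belong to different stages $j$ and $j'$, the radii chosen in Step 4 give
$$\|y-y'\|\ge\tfrac13\max\{\Delta_j,\Delta_{j'}\}.$$
In this case $|\gamma(y)-\gamma(y')|$ is at most $\max\{\Delta_j,\Delta_{j'}\}$ if $j,j'\ge1$, and at most $c(\omega_0)$ otherwise.

Thus the arcs are disjoint, and $\gamma$ is well defined on $\Gamma$. Both its supremum and its Lipschitz constant are at most
$$\Lambda_1=\max\{2/\kappa,\ 3c(\omega_0)/\Delta_0\}.$$

We claim that a strongly convergent sequence in $\Gamma$ meets only finitely many stages. If $y$ belongs to stage $j\ge1$, then the function $|y|$ differs uniformly from $|w_j|$ by at most $\Delta_j/3$, since $|\chi_t|=1$. If the claim failed, a subsequence of the functions $|w_j|$ would therefore converge in $L^2(\sigma)$. As $|w_j|\le1$, the same would be true of
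$$|w_j|^2=1-2q_j+2q_j^2,\qquad q_j=b_j\psi(t_j).$$
The values of $q_j$ lie in $[0,1/4]$, where the derivative of $q\mapsto1-2q+2q^2$ is at most $-1$. So a subsequence of $\{q_j\}$, and hence of $\{\psi(t_j)\}$, would converge strongly. This contradicts Step 4 and proves the claim. Each stage has finitely many compact arcs, so $\Gamma$ is closed.

**Step 7.** *Definition of $g$ and conclusion.*

Following McShane [11], put
$$g(x)=\min\Big\{\Lambda_1,\ \inf_{y\in\Gamma}\big(\gamma(y)+\Lambda_1\|x-y\|\big)\Big\}.$$
This function is $\Lambda_1$-Lipschitz and equals $\gamma$ on $\Gamma$. It is positive outside $\Gamma$ because $\Gamma$ is closed. It equals $\Lambda_1$ for $\|x\|\ge2$. For $\|y\|\le\|x\|$, it follows that
$$\|Ax-Ay\|\le g(x)\|J(x-y)\|+|g(x)-g(y)|\,\|Jy\|\le6\Lambda_1\|x-y\| .$$
This proves (b).

By (4.10), $T_nx_n=\widehat\omega_nx_n$. Hence (4.12) is exactly the sequence (3.2) for $A$. Assertion (c) follows from (4.7).

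The claim in Step 6 shows that $\{x_n\}$ has no strongly convergent subsequence. Since $\Delta_j\to0$, its weak cluster points are those of $\{w_j\}$. Since $t_j\to\infty$ and $t_{j+1}-t_j\to0$, these are precisely the points
$$1-2b(1-i)(4+e_1\cos t+e_2\sin t),\qquad0\le t<2\pi .$$
This proves (d). ∎

*Proof of Theorem 1.* Clearly (i) implies (ii). Theorem 4 shows that (ii) implies (iii). Theorems 2 and 3 show that (iii) implies (i). ∎

## 5. SPECIAL CASES AND ILLUSTRATIVE EXAMPLES

We first return to the parameters used in [17].

**Corollary 1.** *Let $\mu_n\in[a,1]$, $s_n>0$ and $s_n\to\infty$. Algorithm 1 converges strongly to $P_\Omega x_0$ for all data satisfying the assumptions of Section 3 if and only if $\dim H<\infty$.*

*Proof.* Apply Theorem 2 in finite dimensions. Otherwise apply Theorem 4, with $C=H$ and $f_i\equiv0$. ∎

The failure occurs even when the Lipschitz constants of the semigroup have an arbitrarily small exponential growth rate.

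**Corollary 2.** *Let $\dim H=\infty$, $\mu_n\in[a,1]$ and $L>0$. There are an integer $n_0\ge1$, a point $x_0$ and a semigroup on $H$ with a Lipschitz pseudomonotone generator such that*
$$\|T(t)x\|=\|x\|,\qquad\|T(t)x-T(t)y\|\le e^{Lt}\|x-y\|$$
*for all $x,y\in H$ and $t\ge0$, while the sequence (3.2) with $s_n=n+n_0$ does not converge weakly.*

*Proof.* In Theorem 4, take $\varepsilon=1/2$ and $n_0\ge\Lambda/L$. The norm is preserved because $\langle Ax,x\rangle=0$. ∎

The following examples show why the two convergence theorems do not follow from the usual arguments.

**Example 1.** Let $C$ be the closed unit disc in $\mathbb R^2$ and let
$$A(\xi_1,\xi_2)=\frac{(-\xi_2,\xi_1)}{2+\xi_1}.$$
This operator is Lipschitz and pseudomonotone, and $F=\{0\}$. An orbit on the unit circle has angular speed $1/(2+\cos\theta)$, so its integral means converge to
$$\frac{\int_0^{2\pi}(2+\cos\theta)(\cos\theta,\sin\theta)\,d\theta}{\int_0^{2\pi}(2+\cos\theta)\,d\theta}=\Big(\frac14,0\Big)\notin F .$$
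Thus the Shimizu–Takahashi lemma [16], on which the proof in [17] depends, fails for this semigroup. Theorem 2 nevertheless applies.

**Example 2.** Let $A$ and $\{x_n\}$ be as in Theorem 4, and let $L$ be a Lipschitz constant of $A$. Let $T_n'$ be the means for a bounded sequence of times $s_n'$ with $\inf_ns_n'>0$. By (4.13), $\sum_n\|Ax_n\|<\infty$. The estimate $\|T(t)x-x\|\le te^{Lt}\|Ax\|$ and (4.1) give
$$\sum_n\|x_n-T_n'x_n\|^2<\infty,\qquad\sum_n\|x_{n+1}-x_n\|^2<\infty .$$
The only fixed point of $T_n'$ is $0$, by the identity in (4.4), and no weak cluster point of $\{x_n\}$ is $0$. Hence these means, and their relaxations with parameters in $(0,1]$, fail the coherence condition of [1, 6]. Even so, Theorem 3 shows that the hybrid method built from $T_n'$ converges strongly to $0$ from every starting point. In particular, replacing $s_n$ by $\min\{s_n,1\}$ restores convergence.

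## CONCLUSION

With averaging times tending to infinity, the convergence theorem of [17] extends to all Lipschitz pseudomonotone generators exactly when the space is finite-dimensional. In infinite dimensions, weak upper semicontinuity of $\langle Ax,y-x\rangle$ in $x$ is a sufficient additional assumption. Without it, and under (3.1), the unconstrained semigroup iteration converges for all such generators with a zero precisely when the averaging times are bounded. We have not settled the case of bounded times without weak semicontinuity when $C\ne H$ or nonzero bifunctions are present.
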